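# STEEPEST DESCENT IN LEGENDRE COORDINATES ON ARBITRARY CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Legendre function $g$ turns a program over an open convex set $\Omega\subseteq\mathbb R^n$ into a program in the dual variables, which is usually nonconvex. Gradient descent in these variables is steepest descent for the squared Hessian metric $(\nabla^2g)^2$. With the logarithmic barrier, it can fail on a linear program in the plane. We prove that every $\Omega$, bounded or not, has a smooth strongly convex Legendre function whose steepest descent flow minimizes, from any initial point and at the rate $t^{-1+o(1)}$, every convex function with Lipschitz gradient and bounded sublevel sets. The exponent is optimal whenever $\Omega\ne\mathbb R^n$. For bounded $\Omega$ we construct a second Legendre function, whose conjugate has a Lipschitz Hessian. With it, small constant steps find an $\varepsilon$-stationary point of the constrained problem in $O(\varepsilon^{-12})$ iterations for every objective with Lipschitz gradient, convex or not. Finally, on a certain planar convex body, no Legendre function of this regularity achieves, with bounded Armijo steps, a rate $k^{-a}$ with $a>3/4$ uniformly over unit linear objectives.

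*2020 Mathematics Subject Classification.* 90C25, 90C26, 65K05, 52A41, 37N40.

*Key words and phrases.* Legendre functions, squared Hessian Riemannian metrics, geodesic search, reparametrization, corrugations.

## 1. Introduction.

A common way to handle constraints is to parametrize the feasible set and run an unconstrained method on the parameters. This preserves the optimal value, but it usually destroys convexity and sends the solutions on the boundary to infinity. The new gradient can then tend to zero along a sequence that approaches no solution.

In this paper we study this difficulty for the *Legendre change of coordinates* $y=\nabla g(x)$. Following Alvarez, Bolte and Brahic [3], Hermosilla [9] regards this map as an isometry for the *squared Hessian metric* $(\nabla^2g)^2$ and proposes to minimize $f$ by steepest descent in that metric. He proves convergence of the values when $f$ is geodesically convex. On a bounded set, no nonconstant linear function has this property. This leaves open whether the method can solve ordinary convex programs.

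The answer depends on $g$. The logarithmic barrier of a triangle can trap the method, whatever the step lengths (Remark 2.2). Our main result, Theorem 4.1, shows that a good choice always exists. Every open convex set $\Omega$ has a smooth Legendre function with $\nabla^2g\succeq I$ whose steepest descent trajectories all satisfy
$$f(X(t))-\inf_\Omega f\le t^{-1+o(1)},$$
for every convex $f$ with Lipschitz gradient and bounded sublevel sets. The function $g$ depends only on $\Omega$. No variables are added, and the boundary need not be smooth or polyhedral. When all solutions lie on the boundary, no Legendre function gives a larger exponent.

We then turn to the algorithm, for which [9] also requires a Lipschitz gradient in the dual variables. This leads to the condition that $\nabla^2g^*$ be Lipschitz. For every bounded $\Omega$, Theorem 5.1 provides such a $g$ for which small constant steps reach constrained stationarity at the rate $k^{-1/12}$, for all objectives with Lipschitz gradient. We do not claim that this exponent is sharp. However, Theorem 5.2 shows that the regularity condition has a cost: for some planar body, the uniform exponent with bounded Armijo steps is at most $3/4$.

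The global convergence results of which we are aware concern particular sets. Softmax coordinates solve linear programs on the simplex [1, 14]. For log-sum-exp coordinates on other polytopes, Lin et al. [13] prove convergence under angle conditions and give examples of failure; Remark 2.2 is an analogue of these examples. Boxes are treated in [10], with a parametrization that changes during the computation. The rate $O(1/k)$ for squared variables on the orthant and the simplex is proved in [6]. For more general sets, [11, 17] compare the stationary points of the two problems, which does not rule out trapping at infinity.

Reparametrized gradient flow is also known to be a Hessian gradient flow, or mirror flow, under a compatibility condition [4, 8] or with additional parameters [12]. We obtain an approximate identity of this kind for a gradient map in the original dimension. To do so, we add oscillations to a convex potential by means of Nash's rank-one decomposition [15]. The oscillations prescribe the Hessian approximately outside a thin set, in the spirit of [2]. That small oscillations can change the effective law of a gradient flow is familiar from homogenization; see for instance [7]. Our constructions are existence results, and we do not address the cost of evaluating $\nabla g^*$.

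**1.1. Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|$ for the operator norm, and $\mathbb B(0,R)$ for an open ball. Smooth means $C^\infty$. For $w\ne0$ we put $r=|w|$ and $\theta=w/|w|$. The set $\Omega\subseteq\mathbb R^n$ is nonempty, open and convex, and $\sigma(w)=\sup_{x\in\Omega}\langle w,x\rangle$ is its support function. The constant $C$ may change from line to line.

## 2. Preliminaries.

**2.1. Some facts from Convex Analysis.** We call $g$ *admissible for* $\Omega$ if it is a Legendre function [16, Section 26] with $\operatorname{int}(\operatorname{dom}g)=\Omega$, of class $C^3$ and with positive definite Hessian on $\Omega$. This is the setting of [9]. The map $\nabla g$ is then a diffeomorphism from $\Omega$ onto $\operatorname{int}(\operatorname{dom}g^*)$, with inverse $\nabla g^*$. Its image is $\mathbb R^n$ if $\Omega$ is bounded or $\nabla^2g\succeq I$.

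A differentiable convex function $h$ on an open convex set $\mathcal C$ is *steep at* $\bar w\in\operatorname{bdry}\mathcal C$ if, for every $w\in\mathcal C$, the derivative of $t\mapsto h(\bar w+t(w-\bar w))$ tends to $-\infty$ as $t\downarrow0$. It is *steep* if this holds at every boundary point. Equivalently, $|\nabla h|\to\infty$ at every boundary point [16, Lemma 26.2].

From now on $\mathcal C=\operatorname{int}(\operatorname{dom}\sigma)$. If $\Omega$ is bounded, then $\mathcal C=\mathbb R^n$. If $\Omega$ is unbounded and contains no line, then $\mathcal C$ is the nonempty cone of those $w$ with $\langle w,e\rangle<0$ for every nonzero recession direction $e$ of $\Omega$.

**Lemma 2.1.** *Suppose that $\Omega$ contains no line. Let $h$ be smooth and steep on $\mathcal C$, with $\nabla^2h\succ0$, and suppose that $h(tw)/t\to\sigma(w)$ as $t\to\infty$ for all $w\in\mathcal C$. Then $h^*$ is admissible for $\Omega$ and smooth on $\Omega$.*

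*Proof.* The closure of $h$ is a Legendre function, hence so is $h^*$ [16, Theorem 26.5]. The recession function of this closure equals $\sigma$ on $\mathcal C$ and is infinite outside $\overline{\mathcal C}$. Both functions are closed, so they coincide. The recession function is also the support function of $\operatorname{dom}h^*$ [16, Theorem 13.3]. Thus $\operatorname{int}(\operatorname{dom}h^*)=\Omega$. Smoothness follows from the inverse function theorem. $\square$

**2.2. Steepest descent framework.** Let $g$ be admissible and put $\varphi=f\circ\nabla g^*$. The steepest descent flow of the squared Hessian metric is
$$\dot X=-[\nabla^2g(X)]^{-2}\nabla f(X).\tag{1}$$
In the variable $Y=\nabla g(X)$ it reads
$$\dot Y=-\nabla\varphi(Y)=-\nabla^2g^*(Y)\nabla f(X),\qquad \frac{d}{dt}f(X)=-|\dot Y|^2.\tag{2}$$
The geodesic search of [9], with the steepest descent direction, is
$$y_{k+1}=y_k-t_k\nabla\varphi(y_k),\qquad x_k=\nabla g^*(y_k),\qquad t_k>0.\tag{3}$$

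Both dynamics are preserved if $\Omega$ is replaced by $a+\lambda\Omega$, $g$ by $\lambda^2g((\cdot-a)/\lambda)$, and $f$ likewise. In the constructions we therefore assume that $\mathbb B(0,2)\subseteq\Omega$, that is,
$$\sigma(w)\ge2|w|.\tag{4}$$

**Remark 2.1.** The value convergence theorem [9, Theorem 5.1] assumes that $\varphi$ is convex on $\mathbb R^n$. If $f$ is bounded above on $\Omega$, this forces $f$ to be constant.

**Remark 2.2.** Let $\Omega$ be the open triangle with vertices $(0,0)$, $(1,0)$, $(4,1)$. Write its points as $x=Es=s_1(1,0)+s_2(4,1)$, and put $s_3=1-s_1-s_2$. Take $g=-\sum_i\log s_i$ and $f=s_1-s_2$, so that $\inf f=-1$.

The linear coordinates $z=-E^\top y$ are given by $z_i=1/s_i-1/s_3$. In them, (2) becomes
$$\dot z=\begin{pmatrix}1&4\\4&17\end{pmatrix}(\nabla_s^2g)^{-1}\begin{pmatrix}1\\-1\end{pmatrix}.$$
On $Z=\{z_1>M,\ z_2>3z_1\}$ we have $(\nabla^2_sg)^{-1}=\operatorname{diag}(z_1^{-2},z_2^{-2})+O(z_1^{-3})$. With $\beta=(z_1/z_2)^2<1/9$, this gives
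$$z_1^2\dot z_1=1-4\beta+O(1/M),\qquad z_1^2(\dot z_2-3\dot z_1)=1-5\beta+O(1/M).$$
Both quantities are positive for large $M$. Hence the open set $Z$ is invariant under (2), and under (3) with arbitrary step lengths. But $f>0$ on $Z$.

The following observation limits the rate for any Legendre function.

**Proposition 2.1.** *Let $g$ be admissible. Suppose that $f\in C^1(\Omega)$ has bounded sublevel sets and a finite infimum which is not attained in $\Omega$. Then no solution of (1) on $[0,\infty)$ satisfies $f(X(t))-\inf f=O(t^{-a})$ with $a>1$.*

*Proof.* Otherwise, (2) and the Cauchy–Schwarz inequality give $\int_t^{2t}|\dot Y|=O(t^{(1-a)/2})$. Summing over dyadic intervals shows that $Y$ is bounded. On the other hand, $X(t)$ is bounded and has no cluster point in $\Omega$, so $|\nabla g(X(t))|\to\infty$. $\square$

This applies whenever $\Omega\neq\mathbb R^n$, for instance to $f(x)=|x-a|^2$ with $a\notin\Omega$.

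## 3. Construction of Legendre functions.

Throughout this section $\Omega$ contains no line and satisfies (4).

**3.1. Basic construction.** We first need an auxiliary function $q$. If $\Omega$ is bounded, set $q=0$. Otherwise, let $p$ be the dimension of the recession cone $\Omega_\infty$, let $\mu$ be the uniform probability measure on its unit vectors, and set
$$q(w)=\Big(\int|\langle w,e\rangle|^{-p}\,d\mu(e)\Big)^{-1/p},\qquad w\in\mathcal C.$$
This is a negative power mean of positive linear functions. It is therefore smooth, concave and positively homogeneous, with $0<q(w)\le|w|$.

Moreover, $q\to0$ at every $\bar w\in\operatorname{bdry}\mathcal C$. Indeed, $q(w)^{-p}$ is a constant multiple of $\int_{\Omega_\infty}\exp\langle w,e\rangle\,de$. This integral diverges at $\bar w$, which is orthogonal to a nonzero recession direction, and Fatou's lemma applies.

**Lemma 3.1.** *For every $\varepsilon\in(0,1]$ there is a convex, positively homogeneous function $\hat\sigma$ on $\mathcal C$, smooth away from $0$ and steep at every nonzero boundary point, such that*
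$$\sigma(w)\le\hat\sigma(w)\le\sigma(w)+\varepsilon|w|/8.$$
*If $\Omega$ is bounded, we can also require $\|D^j\hat\sigma(w)\|\le C(\varepsilon|w|)^{1-j}$ for $j=1,2,3$, with $C$ depending only on $\Omega$.*

*Proof.* Suppose first that $\Omega\subseteq\mathbb B(0,\kappa)$. We use the classical regularization [18, Section 3.4]
$$\hat\sigma(w)=\int\sigma(w+s|w|z)\,\zeta(z)\,dz,\qquad s=\varepsilon/(8\kappa),$$
where $\zeta$ is a smooth even probability density supported in the unit ball. The function $(w,\tau)\mapsto\int\sigma(w+\tau z)\zeta(z)dz$ is convex and even in $\tau$, hence nondecreasing for $\tau\ge0$. So $\hat\sigma$ is convex and $\hat\sigma\ge\sigma$. The other bounds hold because $\sigma$ is $\kappa$-Lipschitz and $\hat\sigma$ is the homogeneous extension, from the unit sphere, of the mollification of $\sigma$ at scale $s$.

Suppose now that $\Omega$ has a unit recession direction $e$. Every convex function on an open convex set is a uniform limit of smooth convex functions [5]. Apply this on the section $\{w\in\mathcal C:\langle w,e\rangle=-1\}$ and extend by homogeneity. We obtain a smooth convex $\tilde\sigma$ with $0\le\tilde\sigma-\sigma\le\varepsilon|w|/16$. Set
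$$\hat\sigma(w)=\tilde\sigma(w)+\frac{\varepsilon}{16}\Big(|w|-\sqrt{q(w)|w|}\Big).$$
The added term is convex, because $(a,b)\mapsto b-\sqrt{ab}$ is convex on $\{0<a\le b\}$, nonincreasing in $a$ and nondecreasing in $b$. Along a segment $w_t=\bar w+t(w-\bar w)$ from a boundary point we have $q(w_t)\to0$ and $q(w_t)\ge tq(w)$. This gives steepness when $\bar w\ne0$. $\square$

Fix positive sequences $(\varepsilon_k)_{k\ge0}$, $(\lambda_k)_{k\ge0}$ and $(R_k)_{k\ge1}$ with
$$\varepsilon_0=\lambda_0=1,\quad \varepsilon_{k+1}\le\varepsilon_k/4,\quad\lambda_{k+1}\le\lambda_k,\quad R_1\ge128,\quad R_{k+1}\ge64R_k.$$
Let $\hat\sigma_k$ be given by Lemma 3.1 for $\varepsilon_k$, and put $\nu_k(w)=(\lambda_k+|w|^2)^{1/2}$. Define
$$\sigma_0=\nu_0-\sqrt q/16,\qquad \sigma_k=(1-\varepsilon_k)\hat\sigma_k+\varepsilon_k\nu_k\quad(k\ge1).$$
We glue these functions so that each is retained on a wide layer.

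**Proposition 3.1** (Layers). *There is a function $h_0\ge0$ which satisfies the hypotheses of Lemma 2.1 and has the following properties for every $k\ge1$.*

a. *If $\sigma(w)\le R_{k+1}/16$, then $\nabla^2h_0(w)\succeq\varepsilon_k\lambda_k(1+r^2)^{-3/2}I$.*

b. *If $|w|\ge R_k$, then $(1-\varepsilon_k)\sigma(\theta)\le\langle\nabla h_0(w),\theta\rangle\le\sigma(\theta)$.*

c. *On the layer $\mathcal L_k=\{w\in\mathcal C:2R_k<\sigma(w)<R_{k+1}/16\}$, the function $h_0-\sigma_k$ is constant. There, $\theta$ is an eigenvector of $\nabla^2h_0$ with eigenvalue $\varepsilon_k\lambda_k(\lambda_k+r^2)^{-3/2}$, and the eigenvalues on $\theta^\perp$ are at least $\varepsilon_k(1+r^2)^{-1/2}$.*

*Proof.* Put $\delta_k=\sigma_{k+1}-\sigma_k$ and write $\sigma_k=(1-\varepsilon_k)\sigma+\varepsilon_k\nu_k+\tau_k$. By (4), $|\tau_k|\le\varepsilon_k\max(\sigma,1)/16$, and $\nu_k\le0.52\,\sigma$ wherever $\sigma\ge8$. Also $\tau_k\geq0$ for $k\geq1$. Consequently
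$$\delta_k\le2\varepsilon_k\max(\sigma,1)\ \text{ on }\mathcal C,\qquad \delta_k\ge\varepsilon_k\sigma/8\ \text{ where }\sigma\ge8.$$

Let $\rho$ be smooth and convex, with $\rho=0$ on $(-\infty,1]$ and $\rho'=1$ on $[2,\infty)$. Set
$$h_0=\sigma_0+\sum_{k\ge0}b_k\,\rho(\delta_k/b_k),\qquad b_k=\varepsilon_kR_{k+1}/8.$$
Then $h_0\ge\sigma_0\ge0$. The $k$th term vanishes where $\sigma\le R_{k+1}/16$, and equals $\delta_k$ plus a constant where $\sigma\ge2R_{k+1}$.

With the convention $R_0=-\infty$, the open sets $\{2R_k<\sigma<R_{k+2}/16\}$, $k\ge0$, cover $\mathcal C$. On the $k$th set,
$$h_0=\sigma_k+b_k\rho(\delta_k/b_k)+\text{const},\tag{5}$$
and therefore
$$\nabla h_0=(1-\rho')\nabla\sigma_k+\rho'\nabla\sigma_{k+1},\qquad \nabla^2h_0\succeq(1-\rho')\nabla^2\sigma_k+\rho'\nabla^2\sigma_{k+1}.$$
Thus $h_0$ is smooth. Properties a and c follow by computing $\nabla^2\nu_k$ and using $\nabla^2\hat\sigma_k(w)w=0$. For $j\ge1$, the radial derivative of $\sigma_j$ lies between $(1-\varepsilon_j)\sigma(\theta)$ and $\sigma(\theta)$. This proves b, and hence $h_0(tw)/t\to\sigma(w)$.

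It remains to check steepness along a segment ending at $\bar w\in\operatorname{bdry}\mathcal C$. If $\sigma\to\infty$ along the segment, then $\delta_0\to\infty$ and $h_0\to\infty$, which suffices. Otherwise $\sigma$ is bounded on it, so $\nabla h_0$ is a convex combination of finitely many $\nabla\sigma_k$. If $\bar w\ne0$, each $\sigma_k$ is steep at $\bar w$. If $\bar w=0$, then $h_0=\sigma_0$ near the end of the segment, and $-\sqrt q$ is steep at $0$. $\square$

**3.2. Corrugations.** We shall take $g=\frac12|\cdot|^2+h^*$, where $h$ is a perturbation of $h_0$. Write
$$x=\nabla h(w),\qquad y=\nabla g(x)=x+w,\qquad H=\nabla^2h(w).$$
Then $[\nabla^2g(x)]^{-1}=H(I+H)^{-1}$. With $c=\nabla f(x)$, equation (2) becomes
$$\dot w=-Hd,\qquad d=(I+H)^{-2}c.\tag{6}$$

An *arc* of $h$ is a solution of (6) on $[0,1]$ for some $1$-Lipschitz function $c(\cdot)$ with $|c|\le1$. Every arc satisfies
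$$\dot x=H\dot w,\qquad d=c+2\dot w+\dot x,\qquad |d|\le1,\qquad |\dot w|,|\dot x|\le|\dot y|\le1.\tag{7}$$

Since $h_0$ is steep, $\pi(w)=|w|+|\nabla h_0(w)|$ has compact sublevel sets in $\mathcal C$. The compact sets $K_i=\{w\in\mathcal C:|\pi(w)-i|\le5\}$, $i\ge0$, form a locally finite cover of $\mathcal C$.

The next result allows us to replace $H$, on average, by a prescribed smaller matrix in the first equation of (6).

**Proposition 3.2** (Effective dynamics). *Let $U\subseteq\mathcal C\setminus\{0\}$ be open and let $F\subseteq U$ be closed in $\mathcal C$. Let $B$ be a smooth field of symmetric matrices on $U$ with $0\prec B\preceq I$ and $B\preceq\frac12\nabla^2h_0$. Suppose that every point of $U$ has a neighborhood on which one of the following holds:*

(i) *$B$ is a multiple of the identity;*

(ii) *$\theta$ is an eigenvector of $\nabla^2h_0$ and of $B$, and $B$ is a multiple of the identity on $\theta^\perp$.*

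*Then, for any numbers $\eta_i\in(0,1]$, there is a smooth $h$ on $\mathcal C$ such that $\nabla^2h\succ0$ on $\mathcal C$, $\nabla^2h\succeq B/2$ on $F$, and $|h-h_0|+|\nabla h-\nabla h_0|\le\eta_i$ on $K_i$. Moreover, every arc of $h$ contained in $F\cap K_i$ satisfies*
$$\Big|\int_0^t\big(\dot w+B(w)d\big)\,ds\Big|\le\eta_i,\qquad 0\le t\le1.\tag{8}$$

*Proof. Step 1: decomposition.* Every positive definite matrix lies in the interior of a cone generated by a basis of the symmetric matrices consisting of matrices $v\otimes v$. Indeed, the sum of the elements of any such basis is positive definite, and a linear change of variables takes it to the given matrix.

Apply this to $S=\nabla^2h_0-B\succ0$. Near each point of $U$ we obtain a finite sum
$$S=\sum a_j\nabla p_j\otimes\nabla p_j,$$
where $a_j\ge0$ and $p_j$ are smooth and each $\nabla p_j$ is an eigenvector of $B$. In case (i), take the $p_j$ linear. In case (ii), $S$ has no mixed terms in polar coordinates. Take $r$ as one phase, and linear functions of local angular coordinates as the others.

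Now multiply by a partition of unity. We obtain smooth $a_j\ge0$, with compact supports in $U$ that are locally finite in $\mathcal C$, and smooth $p_j$ on $\mathbb R^n$, such that
$$\sum_ja_j\nabla p_j\otimes\nabla p_j=\chi S,\qquad 0\le\chi\le1,\qquad\chi=1\text{ on }F.$$
On $\operatorname{supp}a_j$, the vector $\nabla p_j$ is an eigenvector of $B$. The field $\hat B=\nabla^2h_0-\chi S$ is positive definite on $\mathcal C$ and equals $B$ on $F$.

*Step 2: oscillations.* For $\omega\in(0,1/2)$, let $\xi_\omega\ge0$ be smooth and $1$-periodic, with mean $1$ and support in $\mathbb Z+[-\omega,\omega]$. There is a periodic $\psi_\omega$ with $\psi_\omega''=\xi_\omega-1$ and $|\psi_\omega|,|\psi_\omega'|\le1$. Set
$$h=h_0+\sum_jN_j^{-2}a_j\,\psi_{\omega_j}(N_jp_j+\vartheta_j),\qquad N_j\geq1.$$
Then
$$\nabla^2h=\hat B+\Lambda+E,\qquad \Lambda=\sum_ja_j\,\xi_{\omega_j}(N_jp_j+\vartheta_j)\,\nabla p_j\otimes\nabla p_j\succeq0.$$
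The $j$th term contributes at most $C_j/N_j$ to $|h-h_0|+|\nabla h-\nabla h_0|+\|E\|$, with $C_j$ independent of $\omega_j$ and $\vartheta_j$. Fix the $N_j$ so large that this quantity is at most $e_i:=(\eta_i/4)^2$ on $K_i$, and everywhere at most half the least eigenvalue of $\hat B$. All the assertions except (8) now hold, for all $\omega_j$ and $\vartheta_j$.

Next, fix the $\vartheta_j$ so that at every $w$ the vectors $\nabla p_j(w)$ with
$$j\in J(w):=\{j:\ w\in\operatorname{supp}a_j,\ N_jp_j(w)+\vartheta_j\in\mathbb Z\}$$
are linearly independent. Independent uniform choices in $[0,1]$ have this property almost surely. Indeed, by Sard's theorem, the critical values of $(N_jp_j)_{j\in J}$ form a null set for each finite index set $J$.

*Step 3: passage to the limit.* We claim that, for each $i$, (8) holds once the finitely many $\omega_j$ with $\operatorname{supp}a_j\cap K_i\ne\emptyset$ are small enough. This suffices, since each support meets only finitely many $K_i$.

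Suppose the claim fails. Then there are widths tending to zero and corresponding arcs $w^\ell$ in $F\cap K_i$ that violate (8). By (7), along a subsequence, $w^\ell$, $x^\ell$ and $c^\ell$ converge uniformly to some $w$, $x$ and $c$. Moreover, $\dot w^\ell$, $\dot x^\ell$ and $d^\ell$ converge weakly in $L^2$ to $\dot w$, $\dot x$ and
$$d=c+2\dot w+\dot x.\tag{9}$$

Write $B=B(w(t))$. Let $P=P(t)$ be the orthogonal projection onto the orthogonal complement of $\{\nabla p_j(w(t)):j\in J(w(t))\}$. It is measurable in $t$, and it commutes with $B$ by Step 1. A Lipschitz function has zero derivative almost everywhere on each level set. Applied to $p_j\circ w$, this gives $P\dot w=\dot w$ almost everywhere.

By (6) and (7), the vectors
$$\Lambda^\ell d^\ell=-\dot w^\ell-(B(w^\ell)+E^\ell)d^\ell,\qquad \Lambda^\ell\dot w^\ell=\dot x^\ell-(B(w^\ell)+E^\ell)\dot w^\ell$$
are uniformly bounded. For fixed $t$ and large $\ell$, they belong to the span of the $\nabla p_j(w^\ell(t))$ with $j\in J(w(t))$. Their coefficients in these vectors are bounded, by linear independence. Hence their images under $P(t)$ tend to zero. Dominated convergence now yields
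$$|\dot w+PBd|\le e_i,\qquad |P\dot x-PB\dot w|\le e_i\qquad\text{a.e.}\tag{10}$$

*Step 4: the remaining component.* We must still estimate $(I-P)Bd$. Since $\Lambda^\ell\succeq0$, we have
$$\begin{aligned}-\langle c^\ell,\dot w^\ell\rangle&=\langle H^\ell d^\ell,d^\ell\rangle+2|\dot w^\ell|^2+\langle H^\ell\dot w^\ell,\dot w^\ell\rangle\\&\ge\langle B(w^\ell)d^\ell,d^\ell\rangle+2|\dot w^\ell|^2+\langle B(w^\ell)\dot w^\ell,\dot w^\ell\rangle-2e_i.\end{aligned}$$
Uniform convergence of $c^\ell$ and weak lower semicontinuity give
$$-\int_0^1\langle c,\dot w\rangle\ge\int_0^1\big(\langle Bd,d\rangle+2|\dot w|^2+\langle B\dot w,\dot w\rangle\big)-2e_i.$$
On the other hand, (9), (10) and $P\dot w=\dot w$ imply
$$-\langle c,\dot w\rangle\le\langle PBd,d\rangle+2|\dot w|^2+\langle B\dot w,\dot w\rangle+2e_i.$$
Since $P$ commutes with $B$ and $0\prec B\preceq I$, it follows that
$$\int_0^1|(I-P)Bd|^2\le\int_0^1\langle(I-P)Bd,d\rangle\le4e_i.$$
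Together with (10), this shows that $\int_0^1|\dot w+Bd|\le e_i+2\sqrt{e_i}<\eta_i$. The integrals in (8) for $w^\ell$ converge to those for $w$, uniformly in $t$. This is a contradiction. $\square$

## 4. Application to convex programs.

We can now prove the main result.

**Theorem 4.1.** *Every nonempty open convex set $\Omega\subseteq\mathbb R^n$ has a smooth admissible function $g$, with $\nabla^2g\succeq I$, that has the following property. Let $f\in C^1(\Omega)$ be convex, with bounded sublevel sets and with $\nabla f$ Lipschitz on bounded subsets of $\Omega$. Then, for every $X(0)\in\Omega$, the solution of (1) exists for all $t\ge0$ and satisfies*
$$f(X(t))-\inf_\Omega f\le\frac{\exp\big((\log t)^{2/3}\big)}{t}\qquad\text{for all sufficiently large }t.$$

*Proof.* Assume (4), and split $\Omega$ orthogonally as $\Omega_1\times\mathbb R^{n_2}$, where $\Omega_1$ contains no line. We apply Section 3 to $\Omega_1$, so $\sigma$ and $\mathcal C$ refer to this factor. If $\Omega=\mathbb R^n$, the first factor is absent; take $g=\frac12|\cdot|^2$ and $V_u=0$ below.

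*Step 1: the matrix field.* Apply Proposition 3.1 with
$$\varepsilon_k=4^{-k^2},\qquad\lambda_k=1,\qquad R_k=128^k\,k!,$$
and put $m_k=2(4R_k)^3/\varepsilon_k$. Choose a smooth nondecreasing function $m$ equal to $m_1$ on $[0,2R_1]$ and to $m_{k+1}$ on $[3R_k,2R_{k+1}]$, with $m'\le2m_{k+1}/R_k$ on $[2R_k,3R_k]$. Define
$$B(w)^{-1}=m(r)I+rm'(r)\,\theta\otimes\theta,$$
$$F=\bigcup_{k\ge1}\{w\in\mathcal C:r\ge R_k,\ \sigma(\theta)\le k\},\qquad U=\bigcup_{k\ge1}\{w\in\mathcal C:r>R_k/2,\ \sigma(\theta)<2k\}.$$

If $w\in U$ and $r\le3R_j$, then $\sigma(\theta)<2j$, and so $\sigma(w)<6jR_j<R_{j+1}/16$. Proposition 3.1.a gives $\nabla^2h_0(w)\succeq2I/m_j$. For the least such $j$ we have $m(r)\ge m_j$, so $B\preceq\frac12\nabla^2h_0$.

If in addition $r\in[2R_j,3R_j]$, then $w\in\mathcal L_j$ and case (ii) of Proposition 3.2 holds. At all other points of $U$, case (i) holds. Thus that proposition applies.

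*Step 2: the Lyapunov function and the choice of $g$.* On $\mathcal L_j$, the quantity $\langle\nabla h_0(w),w\rangle-h_0(w)$ is a function $\beta_j(r)$ of $r$ alone, because the homogeneous part of $h_0$ cancels. Explicitly, $\beta_j(r)$ is a constant minus $\varepsilon_j(1+r^2)^{-1/2}$.

Define $v$ by $v(0)=0$, $v'=m'\beta_j$ on $[2R_j,3R_j]$, and $v'=0$ elsewhere. For a vector $u$, set
$$V_u(w)=m(r)\big(h_0(w)-\langle u,w\rangle\big)+v(r).$$
This function is smooth on $\mathcal C$, and differentiation gives
$$\nabla V_u=B^{-1}(\nabla h_0-u)\qquad\text{on }U.\tag{11}$$
It plays the part that the Bregman distance plays in [3].

Since $V_u$ is affine in $u$, we can choose $\eta_i\in(0,1]$ so that, for all $u$,
$$\eta_i\big(1+\max_{K_i}|\nabla V_u|+\max_{K_i}\|\nabla^2V_u\|\big)\le(1+|u|)\,\varepsilon_i.\tag{12}$$
Let $h$ be given by Proposition 3.2. It satisfies the hypotheses of Lemma 2.1, because $h-h_0$ and its gradient are bounded. Hence
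$$g(x_1,x_2)=\tfrac12|x_1|^2+\tfrac12|x_2|^2+h^*(x_1)$$
is smooth and admissible for $\Omega$, with $\nabla^2g\succeq I$.

*Step 3: a lower bound for $V_u$.* Fix $f$ and $X(0)$. Choose $D\ge2$ so that the initial sublevel set lies in $\mathbb B(0,D)$. Multiplying $f$ by a positive constant only rescales time. We may therefore assume that $|\nabla f|\le1$ and that $\nabla f$ is $1$-Lipschitz on $\Omega\cap\mathbb B(0,D)$. By (2), $X$ stays in this set and $|\dot X|\le|\dot Y|\le1$. Since $\nabla g(\Omega)=\mathbb R^n$, the solution is global.

Let $x$, $y$ and $c$ be the first components of $X$, $Y$ and $\nabla f(X)$. Then $w=y-x$ is an arc of $h$ on every time interval of length one, and $|\nabla h_0(w)|\le D+1$. Fix an integer $k_0\ge2D$. By Proposition 3.1.b, along the trajectory,
$$|w|\ge R_{k_0}\quad\Longrightarrow\quad\sigma(\theta)\le\tfrac43(D+1)\le2D\quad\text{and}\quad w\in F.\tag{13}$$

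Let $\bar X\in\overline\Omega$ minimize the continuous extension of $f$, so that $|\bar X|\le D$. Let $k$ be a large integer and let $u$ be the first component of $(1-\varepsilon_k)\bar X\in\Omega$. We claim that
$$V_u(w(t))\ge-k^{5k}\qquad\text{for all }t\ge0.\tag{14}$$

For $|w|\le R_{k_0}$, the function $V_u$ is bounded below independently of $k$, because $h_0\ge0$. Beyond this radius, integrate along the ray through $w(t)$, which lies in $F$ by (13). By (11),
$$\frac{d}{dr}V_u(r\theta)=(rm(r))'\,\langle\nabla h_0(r\theta)-u,\theta\rangle.$$
On $[R_i,R_{i+1}]$ the last factor is at least $(\varepsilon_k-\varepsilon_i)\sigma(\theta)$, which is nonnegative if $i\ge k$. The total decrease along the ray is therefore at most
$$2D\sum_{1\le i<k}\varepsilon_iR_{i+1}m_{i+1}=256D\sum_{1\le i<k}4^{2i+1}R_{i+1}^4=o(k^{5k}).$$
This proves (14).

*Step 4: an estimate on unit intervals.* Put $l=\lceil\sqrt k\,\rceil$ and $M=7m_l$. For large $k$ we have $M\le k^k$. We claim that, on every interval $\mathcal I=[s,s+1]$,
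$$\int_{\mathcal I}\langle c,x-u\rangle\le V_u(w(s))-V_u(w(s+1))+9DM\int_{\mathcal I}|\dot y|+2D\varepsilon_k.\tag{15}$$

Suppose first that $|w(s)|\ge k$. The arc lies in $F$, by (13). Since $\pi$ varies by at most $4$ along it, it also lies in $K_i$ for $i=\lceil\pi(w(s))\rceil\ge k$. By (7) and (11),
$$\frac d{dt}V_u(w)+\langle c,x-u\rangle=\langle\nabla V_u,\dot w+Bd\rangle-\langle\nabla h_0-x,d\rangle-\langle x-u,\dot w+\dot y\rangle.$$
Integrate the first term on the right by parts. By (8) and (12), the first two terms together contribute at most $(1+D)\varepsilon_i\le2D\varepsilon_k$. The last term is at most $4D|\dot y|$. So (15) holds.

Suppose next that $|w(s)|<k$, so that $|w|\le k+1\le2R_l$ on $\mathcal I$. Where $|w|\ge R_{k_0}$, we have $w\in F$ and $\|B^{-1}\|\le M$. Hence
$$H\succeq I/(2M),\qquad|\nabla V_u|\le3DM.$$
For large $k$, the same bounds hold on the fixed compact set $\{|w|\le R_{k_0},\ |\nabla h_0|\le D+1\}$. As $\dot y=-H(I+H)^{-1}c$, we get $|c|\le3M|\dot y|$. Thus $\frac d{dt}V_u(w)+\langle c,x-u\rangle\le9DM|\dot y|$, and (15) holds again.

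*Step 5: the rate.* Put $\Delta(t)=f(X(t))-\inf f$. The second component of $\nabla f(X)$ equals that of $-\dot Y$. So convexity gives
$$\Delta\le\langle\nabla f(X),X-(1-\varepsilon_k)\bar X\rangle+D\varepsilon_k\le\langle c,x-u\rangle+2D|\dot Y|+D\varepsilon_k.$$

Let $T$ be an integer with $\Delta(T)\ge12D\varepsilon_k$. Summing (15) and using (14), we find
$$\int_0^T\Delta\le V_u(w(0))+k^{5k}+11DM\int_0^T|\dot Y|+3D\varepsilon_kT.$$
On $[0,T]$ we have $3D\varepsilon_k\le\Delta/4$. Since $\dot\Delta=-|\dot Y|^2$, we also have
$$11DM|\dot Y|\le\frac\Delta4-121D^2M^2\,\frac{\dot\Delta}{\Delta}.$$
Using $\Delta(0)\le2D$, we obtain for large $k$
$$6D\varepsilon_kT\le\frac12\int_0^T\Delta\le V_u(w(0))+k^{5k}+121D^2M^2k^2\log4\le2k^{5k}.$$

It follows that $\Delta(T_k)<12D\varepsilon_k$ for $T_k=k^{5k}4^{k^2}$. If $T_k\le t<T_{k+1}$, then $k^2\le\log t$ and
$$t\Delta(t)\le12D\varepsilon_kT_{k+1}\le\exp\big(C\sqrt{\log t}\,\log\log t\big).$$
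This implies the stated bound, also after undoing the change of time scale. $\square$

**Remark 4.1.** The time from which the bound holds depends on $f$ only through $D$ and through bounds for $\nabla f$ and its Lipschitz constant on $\Omega\cap\mathbb B(0,D)$. The theorem concerns the values of $f$. It does not assert that $X(t)$ converges when there are several minimizers.

## 5. Application to geodesic search algorithms.

In this section $\Omega$ is bounded. The function of Theorem 4.1 oscillates on very small scales, and we have no Lipschitz bound for its dual gradient $\nabla\varphi$. Such a bound holds on $\mathbb R^n$ for all linear objectives exactly when $\nabla^2g^*$ is Lipschitz. We now determine what can be guaranteed under this condition.

**5.1. Step length and convergence.** We consider (3) with bounded steps that satisfy the Armijo condition: for some $\bar t>0$ and $c_1\in(0,1)$,
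$$0<t_k\le\bar t,\qquad f(x_{k+1})\le f(x_k)-c_1t_k|\nabla\varphi(y_k)|^2.\tag{A}$$
Stationarity for the constrained problem is measured by
$$\operatorname{gap}(x)=\sup_{u\in\Omega}\langle\nabla f(x),x-u\rangle.$$

**Theorem 5.1.** *Every bounded open convex set $\Omega\neq\emptyset$ has a smooth admissible function $g$, with $\nabla^2g^*$ bounded and Lipschitz on $\mathbb R^n$, that has the following property. If $f\in C^1(\Omega)$ has bounded gradient and the sequence (3) satisfies (A), then*
$$\min_{j\le k}\operatorname{gap}(x_j)\le C\,(t_0+\dots+t_k)^{-1/12}.$$
*The constant $C$ depends only on $\Omega$, $x_0$, $\bar t$, $c_1$ and a bound for $|\nabla f|$. If $f$ is convex, the same bound holds for $f(x_k)-\inf_\Omega f$.*

**Remark 5.1.** If $\nabla f$ is Lipschitz, then $\nabla\varphi$ is Lipschitz with some constant $L$. Every constant step $t_k=t\le1/L$ then satisfies (A) with $c_1=1/2$. Bounded Wolfe steps also satisfy (A), and they are bounded away from zero. In both cases the rate is $O(k^{-1/12})$.

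*Proof.* Let $\mathbb B(0,2)\subseteq\Omega\subseteq\mathbb B(0,\kappa)$. Apply Proposition 3.1 with
$$R_i=(64\kappa)^i,\qquad\varepsilon_i=\lambda_i=(64\kappa)^{-i},$$
and set $g=h_0^*$. For $i\geq1$, the function $\sigma_i$ contributes to (5) only where $\sigma\ge R_i/16$. There, $|w|\ge4$ and $\varepsilon_i|w|\ge1/(16\kappa)$. By Lemma 3.1, its derivatives of orders one to three are bounded on this set, uniformly in $i$. Those of $\sigma_0=\nu_0$ are bounded everywhere. Since $b_i=8\kappa$, formula (5) shows that $D^2h_0$ and $D^3h_0$ are bounded.

After rescaling $f$ and the steps, assume $|\nabla f|\le1$. Then (A) gives
$$\sum_jt_j|\nabla\varphi(y_j)|^2\le2\kappa/c_1.\tag{16}$$
Put $\gamma=\min_{j\le k}\operatorname{gap}(x_j)\le2\kappa$, and suppose $\gamma>0$. Let $R$ be the least $R_i$ that is at least
$$\max\big\{|y_0|,\ \bar t\sup\|\nabla^2h_0\|,\ C_1/\gamma\big\},$$
where $C_1\ge2\kappa$ is fixed below. Then $R\le C/\gamma$, and no step moves $y_j$ by more than $R$.

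We show that the iterates cannot cross the shell $R<|y|<4R$, which lies in $\mathcal L_i$. Let $y=r\theta$ belong to this shell, and suppose that $x=\nabla h_0(y)$ has $\operatorname{gap}(x)\ge\gamma$. We claim that
$$-\langle y,\nabla\varphi(y)\rangle\le400\kappa^2\gamma^{-2}|\nabla\varphi(y)|^2.\tag{17}$$

Write $\nabla f(x)=-\mu\theta+c_\perp$ with $c_\perp\perp\theta$. If $\mu\le0$, the left side of (17) is nonpositive by Proposition 3.1.c. If $\mu>0$, Proposition 3.1.b gives
$$\gamma\le\mu\big(\sigma(\theta)-\langle x,\theta\rangle\big)+2\kappa|c_\perp|\le\kappa/R+2\kappa|c_\perp|,$$
so $|c_\perp|\ge\gamma/(4\kappa)$. Proposition 3.1.c then yields
$$|\nabla\varphi(y)|\ge\frac{\gamma}{20\kappa R^2},\qquad-\langle y,\nabla\varphi(y)\rangle\le R^{-4}.$$
This proves (17).

For $j\le k$ with $y_j$ in the shell, we conclude that
$$|y_{j+1}|^2\le|y_j|^2+(800\kappa^2\gamma^{-2}+\bar t\,)\,t_j|\nabla\varphi(y_j)|^2.$$
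By (16), these increments add up to at most $C\gamma^{-2}$, with $C$ independent of $C_1$. Choose $C_1$ so that this is at most $5R^2$. Each excursion outside the closed ball of radius $R$ starts at a point of norm at most $2R$. By induction, $|y_j|\le3R$ for all $j\le k$.

Finally, $|\nabla f(x_j)|\ge\gamma/(2\kappa)$ for $j\le k$. So Proposition 3.1.a gives
$$|\nabla\varphi(y_j)|\ge R^{-2}(4R)^{-3}\frac{\gamma}{2\kappa}\ge\frac{\gamma^6}{C}.$$
By (16), $\gamma^{12}(t_0+\dots+t_k)\le C$. For convex $f$, use $f(x_j)-\inf f\le\operatorname{gap}(x_j)$ and the monotonicity of $f(x_j)$. $\square$

**5.2. A limit on the rate.** The exponent of Theorem 4.1 cannot be retained on all convex bodies once $\nabla^2g^*$ is Lipschitz. The reason is that $\nabla g^*$ must slow down near every vertex, and a body may have too many vertices.

**Theorem 5.2.** *There is a bounded open convex set $\Omega\subset\mathbb R^2$ with the following property. Let $g$ be admissible with $\nabla^2g^*$ Lipschitz, and fix $x_0$, $\bar t$ and $c_1$. Suppose that, for every linear $f$ with $|\nabla f|=1$, some sequence (3) from $x_0$ satisfies (A) and*
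$$f(x_k)-\inf_\Omega f\le Ck^{-a},\qquad k\ge1,$$
*with $C$ independent of $f$. Then $a\le3/4$.*

*Proof.* Put $\alpha_m=2^{-m^2}$. Let $\Omega$ be the interior of the convex hull of the points of the unit circle whose angles lie in
$$[\pi/2,2\pi]\ \cup\ \bigcup_{m\ge3}\big([2^{-m},2^{1-m}]\cap\alpha_m\mathbb Z\big).$$
Suppose that the bound holds with $a>3/4$. We may assume $a<1$. By (A) and the Cauchy–Schwarz inequality, the steps with $2^i\le j<2^{i+1}$ have total length at most $C2^{i(1-a)/2}$. Hence
$$|y_k|\le Ck^{(1-a)/2},\qquad k\geq1.\tag{18}$$

Fix a large $m$ and write $\alpha=\alpha_m$. Let $v_1,\dots,v_N$ be the consecutive vertices with angles in $(2^{-m},2^{1-m})$, so that $N=2^{-m}/\alpha-1$. Apply the hypothesis to $f=-\langle v_i,\cdot\rangle$, with $k$ of order $\alpha^{-3/a}$. By (18), we obtain points $\bar y_i$ and $\bar x_i=\nabla g^*(\bar y_i)$ such that
$$\langle v_i,v_i-\bar x_i\rangle\le\alpha^3,\qquad|\bar y_i|\le R:=C\alpha^{-3(1-a)/(2a)}.\tag{19}$$

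Let $n^\pm$ be the outer unit normals to the two edges at $v_i$. They are the rotations of $v_i$ by $\pm\alpha/2$. The functions $\ell^\pm(y)=\langle n^\pm,v_i-\nabla g^*(y)\rangle$ are nonnegative on $\mathbb R^2$ and have Lipschitz gradients. Therefore $|\nabla\ell^\pm|^2\le C\ell^\pm$. By (19), $\ell^\pm(\bar y_i)\le2\alpha^3$. Every vector $z$ satisfies $|z|\le C\alpha^{-1}\max_\pm|\langle n^\pm,z\rangle|$, and so
$$|\bar x_i-v_i|\le C\alpha^2,\qquad\|\nabla^2g^*(\bar y_i)\|\le C\alpha^{1/2}.\tag{20}$$

Fenchel's inequality and Taylor's formula give, for every $z$,
$$g(\bar x_{i+1})-g(\bar x_i)-\langle\bar y_i,\bar x_{i+1}-\bar x_i\rangle\ge\langle z,\bar x_{i+1}-\bar x_i\rangle-C\big(\alpha^{1/2}|z|^2+|z|^3\big).$$
By (20), $\alpha/2\le|\bar x_{i+1}-\bar x_i|\le2\alpha$. Take $z$ in the direction of $\bar x_{i+1}-\bar x_i$, with length a small fixed multiple of $\alpha^{1/2}$. The right side is then at least $\alpha^{3/2}/C$. By convexity of $g$,
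$$\langle\bar y_{i+1}-\bar y_i,\bar x_{i+1}-\bar x_i\rangle\ge\alpha^{3/2}/C.$$

Estimate (20) also gives $|\bar x_{i+1}-2\bar x_i+\bar x_{i-1}|\le C\alpha^2$. Summation by parts now yields
$$(N-1)\alpha^{3/2}\le C\sum_{i=1}^{N-1}\langle\bar y_{i+1}-\bar y_i,\bar x_{i+1}-\bar x_i\rangle\le CR(\alpha+N\alpha^2)\le CR\alpha.$$
Thus $R\ge\alpha^{-1/2+1/m}/C$. Since $3(1-a)/(2a)<1/2$, this contradicts (19) for large $m$. $\square$

**Remark 5.2.** The same proof applies to the flow (1), so the obstruction comes from the regularity of $g^*$. Under this regularity and (A), the best exponent that can be guaranteed on all convex bodies, uniformly over convex objectives with given bounds on the gradient and its Lipschitz constant, lies in $[1/12,3/4]$. We do not know its value.
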